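# The spiked matrix model with one-layer sigmoidal priors and arbitrary weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse priors are believed to create a hard phase in spiked matrix estimation, and this phase widens with the compression. Aubin, Loureiro, Maillard, Krzakala and Zdeborová found numerically that several generative priors with i.i.d. Gaussian weights create none. We study arbitrary deterministic weights, such as those produced by training. The generator has one layer, a Gaussian latent vector, and a bounded odd activation that is increasing and concave on the positive axis, such as sign or tanh. Under a spread condition on the spectrum of the prior covariance, we prove that a spectral method comes within a factor $\pi^2/4$ of the statistical threshold for weak recovery in the spiked Wigner model, at every compression ratio. For the centred logistic activation with rows of norm at most one, it reaches that threshold exactly. With two layers, the gap can be polynomial in the dimension if continuous LWE is hard. For Gaussian weights and the sign activation, we prove that state evolution has no hard phase at any noise level or compression ratio. The main tool for arbitrary weights is a sharp Brascamp–Lieb inequality for mutual information.

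## 1 Introduction

Prior structure lowers the signal-to-noise ratio at which estimation is possible, but efficient algorithms cannot always use it. In sparse PCA with a small fraction $1/\alpha$ of non-zero entries, exhaustive search tolerates of order $\alpha/\log\alpha$ times more noise than any known efficient method [1].

Aubin et al. [2] replaced sparsity by a generative network and found no such gap for linear, sign and ReLU activations. Their finding has two limits. It rests on numerical solutions of the state evolution equations. It also requires independent Gaussian weights, whereas the priors of practical interest are trained. Cocola, Hand and Voroninski [3] obtained rate-optimal guarantees, up to logarithms, for ReLU networks whose weights resemble Gaussian ones. Liu et al. [4] allow any Lipschitz generator, but assume an oracle for projection onto its range and a suitable starting point.

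This paper asks whether the absence of a gap comes from the architecture or from the randomness of the weights.

**Spiked Wigner model.** A spike $\mathbf v\in\mathbb R^p$ is drawn from a known prior, and one observes
$$Y=\frac{1}{\sqrt p}\mathbf v\mathbf v^\top+\sqrt\Delta\,\xi .$$
Here $\xi$ is symmetric with independent centred Gaussian entries, of variance $1$ above the diagonal and $2$ on it. A unit vector $\mathbf u(Y)$ achieves *weak recovery* if, for some $c>0$, $\langle\mathbf u,\mathbf v\rangle^2\ge cp$ with probability tending to one. Weak recovery is *impossible* if $\mathbb E\langle\mathbf u,\mathbf v\rangle^2=o(p)$ for every such estimator.

### 1.1 Generative models under study

We take
$$\mathbf v=\varphi(W\mathbf z),\qquad \mathbf z\sim\mathcal N(0,I_k),$$
where $W\in\mathbb R^{p\times k}$ is any known matrix with non-zero rows $\mathbf w_i$. The activation is a *sigmoid*: a non-zero, odd, non-decreasing function that is concave on $(0,\infty)$ and bounded by $1$. Some condition on the shape is needed. Luneau and Macris [5] noted that an odd activation with a dead zone reproduces sparse PCA.

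Let $\Sigma=\mathbb E\,\mathbf v\mathbf v^\top$ and $\rho_i=\Sigma_{ii}$, and let $C_{ij}$ be the cosine of the angle between $\mathbf w_i$ and $\mathbf w_j$. Two noise levels will appear:
$$\Delta_\Sigma=\frac1p\operatorname{Tr}\Sigma^2,\qquad \Delta_W=\frac1p\sum_{i,j}\rho_i\rho_jC_{ij}^2 .$$
For the sign activation and Gaussian weights with $p/k\to\alpha$, $\Delta_\Sigma$ tends to the threshold $1+4\alpha/\pi^2$ of [2]. Our spread condition is
$$\Delta_\Sigma=o(p),\qquad \|\Sigma\|=O(\Delta_\Sigma).\tag{S}$$
It holds whenever $\|\Sigma\|$ is bounded and $\operatorname{Tr}\Sigma$ is of order $p$. It also allows the compression ratio to grow with $p$.

### 1.2 Summary of results

**(i) A bounded gap for arbitrary weights.** Assume (S) and fix $\eta\in(0,1)$. For every sigmoid, a spectral method achieves weak recovery when $\Delta\le(1-\eta)\Delta_\Sigma$. Weak recovery is impossible when $\Delta\ge(1+\eta)\frac{\pi^2}{4}\Delta_\Sigma$ (Theorems 2 and 6). The weights need no randomness or incoherence.

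**(ii) No gap for moderately non-linear sigmoids.** Under an explicit bound on the curvature of the activation, the factor $\pi^2/4$ becomes $1$ (Theorem 3). This covers $\tanh(x/2)$ with rows of norm at most one. Under (S), the statistical threshold is then exactly $\Delta_\Sigma$.

**(iii) A second layer destroys the bound.** If continuous LWE is hard, there are two-layer sign generators of polynomial width whose gap is $p^{1-\varepsilon}$, for any fixed $\varepsilon>0$ (Proposition 4).

**(iv) No hard phase for the sign prior with Gaussian weights.** We prove the uniqueness of the informative fixed point observed in [2], for all $\alpha$ and $\Delta$ (Theorem 5).

Results (i) and (ii) concern the weak recovery threshold, while (iv) concerns the whole error curve. We do not treat the ReLU activation. We also do not know whether the factor $\pi^2/4$ can be removed for every sigmoid.

## 2 Information-theoretic limits for arbitrary weights

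### 2.1 A Brascamp–Lieb inequality for mutual information

With deterministic weights there is no disorder to average over, and the scalar formulas of [2] are unavailable. We use the following inequality instead. The symbol $\circ$ denotes the entrywise product.

**Theorem 1.** *Let $C$ be a correlation matrix and let $c_1,\dots,c_p\ge0$. The inequality*
$$\sum_i c_i\,I(x_i;x_i')\le I(\mathbf x;\mathbf x')$$
*holds for every coupling of two $\mathcal N(0,C)$ vectors if and only if*
$$\big\|\operatorname{diag}(c)^{1/2}(C\circ C)\operatorname{diag}(c)^{1/2}\big\|\le1.$$
*In particular, if $B$ is a covariance matrix with positive diagonal, every coupling of two $\mathcal N(0,B)$ vectors satisfies*
$$\sum_i\frac{B_{ii}^2}{(B^2)_{ii}}\,I(x_i;x_i')\le I(\mathbf x;\mathbf x').\tag{1}$$

The coupling need not be Gaussian. The classical entropic Brascamp–Lieb inequality [6, 7] requires the same norm condition with $C$ in place of $C\circ C$. It would therefore give a threshold governed by $\|C\|$. Fixing both marginals squares the correlations, and this produces the trace of a square. The proof, in Appendix B, builds on Lehec's stochastic proof of the classical inequality [8].

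### 2.2 The threshold for weak recovery

**Theorem 2 (every sigmoid).** *For every sigmoid and every $W$, one has $\Delta_W\le\frac{\pi^2}{4}\Delta_\Sigma$. If $\Delta_\Sigma=o(p)$ and $\Delta\ge(1+\eta)\Delta_W$ for a fixed $\eta>0$, then weak recovery is impossible.*

The proof applies (1) to the true latent vector and a posterior sample (Appendix C). Couplings with fixed marginals play a similar role in the conditioned second moment method for separable priors [9].

For the exact result, let $X\sim\mathcal N(0,1)$, and put $\varphi_i(x)=\varphi(|\mathbf w_i|x)$ and $\mu_i=\mathbb E\,X\varphi_i(X)$. If $\varphi$ is $C^2$, define
$$L=\max_i\frac{\|\varphi_i'\|_\infty}{\mu_i},\qquad M=\max_i\frac{\|\varphi_i''(X)\|_2}{\mu_i}.$$

**Theorem 3 (exact threshold).** *Let $\varphi$ be a $C^2$ sigmoid, and suppose $L^2M\le3/4$. Then for every $r\ge0$ and an independent standard Gaussian vector $\mathbf g$,*
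$$\mathbb E\,\big|\mathbb E[\mathbf v\mid\sqrt r\,\mathbf v+\mathbf g]\big|^2\le r\operatorname{Tr}\Sigma^2.\tag{2}$$
*If also $\Delta_\Sigma=o(p)$ and $\Delta\ge(1+\eta)\Delta_\Sigma$ for a fixed $\eta>0$, then weak recovery is impossible.*

**Logistic activation.** Take $\varphi(x)=\tanh(x/2)$ and $|\mathbf w_i|\le1$. Then $\varphi_i(x)=\tanh(ax)$ with $a\le1/2$. The bound $\operatorname{sech}^2u\ge e^{-u^2}$ gives $\mu_i\ge a/\sqrt{1+2a^2}$. Moreover $\|\varphi_i'\|_\infty=a$ and $\|\varphi_i''\|_\infty=4a^2/(3\sqrt3)$. Hence $L^2M\le1/\sqrt2<3/4$, whatever the directions of the rows.

### 2.3 Two-layer generators

Continuous LWE asks one to distinguish samples $(\mathbf w_i,\ \nu\langle\mathbf w_i,\mathbf s\rangle+\epsilon_i \bmod 1)$ from samples whose second component is uniform and independent. Here $\mathbf s$ is a uniform unit vector in $\mathbb R^k$, $\mathbf w_i\sim\mathcal N(0,I_k/2\pi)$ and $\epsilon_i\sim\mathcal N(0,\sigma^2/2\pi)$.

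We assume that no polynomial-size circuit has constant advantage whenever $\nu\ge2\sqrt k$, $\sigma\in(0,1)$ and $\nu/\sigma$ is polynomially bounded. Bruna, Regev, Song and Tang [10] give a quantum reduction from worst-case lattice problems in this range.

**Proposition 4.** *Under this assumption, fix $\varepsilon\in(0,1/2)$. There is a distribution on generators $\mathbf v=\operatorname{sgn}(W_2\operatorname{sgn}(W_1\mathbf z))$ of polynomial width with two properties. Exhaustive search achieves weak recovery at $\Delta=p^{1-2\varepsilon}$. No polynomial-size circuit that is given the weights achieves it at $\Delta=2$.*

The proof (Appendix E) encodes a periodic function in a shallow network, as Song, Zadik and Bruna [11] did for learning problems.

## 3 Message passing with Gaussian weights

Consider now the setting of [2], with Gaussian weights, $p/k\to\alpha$ and the sign activation. For $r\ge0$ and $s\in[0,1)$, let
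$$\omega\sim\mathcal N(0,s),\qquad x\mid\omega\sim\mathcal N(\omega,1-s),\qquad v=\operatorname{sgn}x,\qquad y\mid v\sim\mathcal N(\sqrt r\,v,1).$$
Define
$$F(r,s)=\mathbb E\big[\mathbb E[v\mid\omega,y]^2\big],\qquad G(r,s)=\frac{\mathbb E\big[\mathbb E[x-\omega\mid\omega,y]^2\big]}{(1-s)^2}.$$
The state evolution of approximate message passing (AMP) [2, 12] iterates the map
$$\mathcal T(r,s)=\Big(g(F(r,s)),\ \frac{\alpha G(r,s)}{1+\alpha G(r,s)}\Big).$$
In the Wigner model, $g(q)=q/\Delta$. In the Wishart model of [2], with aspect ratio $\beta$ and a standard Gaussian second factor, eliminating that factor gives $g(q)=\beta q/(\Delta(\Delta+q))$.

In the Wigner model, the variational formula of [2] for the optimal error amounts to maximizing
$$\mathcal P(r,s)=\frac12\int_0^rF(r',s)\,dr'-\frac{\Delta r^2}{4}+\frac{s+\log(1-s)}{2\alpha}.$$

**Theorem 5 (no hard phase, sign activation).** *Let $\alpha,\beta,\Delta>0$, and take either choice of $g$.*

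*(i) If $g'(0)(1+4\alpha/\pi^2)\le1$, the only fixed point of $\mathcal T$ is $(0,0)$. Otherwise there is exactly one more.*

*(ii) From any starting point with $r,s>0$, the iteration converges to the largest fixed point.*

*(iii) In the Wigner model, this point is the unique maximizer of $\mathcal P$.*

This is the criterion for optimality of AMP used in [2]. As there, the iteration starts from an arbitrarily small positive overlap.

## 4 Spectral methods for arbitrary weights

The LAMP method of [2] uses the matrix $\Sigma(Y/\sqrt p-I)/\Delta$. Its eigenvectors with eigenvalue $1$ are eigenvectors of $Y/\sqrt p-\Delta\Sigma^{-1}$. We analyse a variant of this symmetric form.

Fix $\eta\in(0,1)$ and suppose $\Delta\le(1-\eta)\Delta_\Sigma$. Add independent noise so that equality holds. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $\eta\Delta_\Sigma/2$. Put $\Sigma_0=\Pi\Sigma\Pi$ and $\theta=\operatorname{Tr}\Sigma_0^2/(p\Delta)$. On the range of $\Pi$, form
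$$\Gamma=\frac{\Pi Y\Pi}{\sqrt p}-\theta^{3/4}\Delta\,\Sigma_0^{-1}.$$

**Theorem 6.** *For every sigmoid and every $W$ satisfying (S), the leading eigenvector of $\Gamma$ achieves weak recovery.*

The algorithm uses the generator only through its covariance. Under (S) and the hypotheses of Theorem 3, full knowledge of the network and unlimited computation do not improve its threshold.

# Appendix

## A Notation and properties of sigmoids

Write $\mathbf e_i=\mathbf w_i/|\mathbf w_i|$ and $x_i=\langle\mathbf e_i,\mathbf z\rangle$, so that $v_i=\varphi_i(x_i)$. Let $\mathcal G(\mathbf z)=\varphi(W\mathbf z)$, and let $\gamma$ be the law of $\mathbf z$. Outside Appendix B we set $B_{ij}=\sqrt{\rho_i\rho_j}\,C_{ij}$, so that $\operatorname{Tr}B^2=p\Delta_W$.

**Lemma A.1.**

(a) $\rho_i\le\frac\pi2\mu_i^2$.

(b) $|\Sigma_{ij}|\ge\mu_i\mu_j|C_{ij}|$.

(c) For any coupling of standard Gaussians $X,X'$, one has $|\mathbb E\,\varphi_i(X)\varphi_i(X')|\le\rho_i\sqrt{2I(X;X')}$.

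*Proof.* For (a) and (b) we may assume, by approximation, that $\varphi$ is Lipschitz. Then $\varphi_i'$ is even, non-increasing in $|x|$, and has mean $\mu_i$. Let $(X,X_t)$ be a standard Gaussian pair with correlation $t$. Gaussian integration by parts gives
$$\Sigma_{ij}=\int_0^{C_{ij}}\mathbb E\,\varphi_i'(X)\varphi_j'(X_t)\,dt .$$
The function $\mathbb E[\varphi_j'(X_t)\mid X]$ is non-increasing in $|X|$. Chebyshev's association inequality bounds the integrand below by $\mu_i\mu_j$, which gives (b).

The maximum of this function is $\mathbb E\,\varphi_j'(\sqrt{1-t^2}X)$. Comparing densities bounds it by $\mu_j/\sqrt{1-t^2}$. Taking $i=j$ and integrating gives (a).

For (c), note that $\varphi_i(x)/x$ is non-increasing on $(0,\infty)$. Hence $\varphi_i(x)^2-\rho_ix^2$ changes sign once there, from positive to negative, at some $x_0$. For convex $\Psi$, monotonicity of $\varphi_i$ gives
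$$\Psi(\varphi_i(x)^2)-\Psi(\rho_ix^2)\le\Psi'(\varphi_i(x_0)^2)\,\big(\varphi_i(x)^2-\rho_ix^2\big).$$
The right side has mean zero. So the even moments of $\varphi_i(X)$ are at most those of $\mathcal N(0,\rho_i)$, and $\mathbb Ee^{t\varphi_i(X)}\le e^{t^2\rho_i/2}$.

The Donsker–Varadhan inequality, applied conditionally on $X'$, now gives
$$t\,\mathbb E\,\varphi_i(X)\varphi_i(X')\le I(X;X')+t^2\rho_i^2/2.$$
Optimize over $t$. ∎

Parts (a) and (b) give $\Delta_W\le\frac{\pi^2}4\Delta_\Sigma$.

**Lemma A.2.** Suppose $\Delta_\Sigma=o(p)$, and fix $K$. The following bounds hold uniformly.

(a) If $f$ is $K\sqrt p$-Lipschitz on $[-1,1]^p$, then $\mathbb E|f(\mathbf v)-\mathbb Ef(\mathbf v)|=o(p)$.

(b) If $\mathbf z_1,\mathbf z_2$ have densities at most $K$ with respect to $\gamma$, and $\mathbb E|\mathbf z_1-\mathbf z_2|^2\le K$, then $\mathbb E|\mathcal G(\mathbf z_1)-\mathcal G(\mathbf z_2)|^2=o(p)$.

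*Proof.* For $\tau\le1$, replace each $\varphi_i$ on $[-\tau,\tau]$ by its linear interpolant. The new activation has Lipschitz constant $\varphi_i(\tau)/\tau\le2\sqrt{\rho_i}/\tau$. The resulting generator $\mathcal G_\tau$ is therefore $(2/\tau)\|B\|^{1/2}$-Lipschitz, and $\mathbb E_\gamma|\mathcal G-\mathcal G_\tau|^2\le\tau p$.

Since $\|B\|\le\sqrt{p\Delta_W}=o(p)$, both claims hold for $\mathcal G_\tau$, the first by the Gaussian Poincaré inequality. Let $p\to\infty$ and then $\tau\to0$. ∎

## B Proof of Theorem 1

We first prove (1), assuming $I(\mathbf x;\mathbf x')<\infty$.

**Regularization.** Let $f$ be the density of the coupling with respect to the product of its marginals. Average $f$ over the cells of a fine finite product partition, mix it with the constant $1$, and apply the Ornstein–Uhlenbeck semigroup briefly in both variables.

Each step preserves the marginals and does not increase $I(\mathbf x;\mathbf x')$. The result can be made arbitrarily close to $f$ in $L^1$. By lower semicontinuity of $I(x_i;x_i')$, we may therefore assume that $f$ is smooth, has bounded derivatives, and is bounded above and away from zero. Extend $f$ to $\mathbb R^{2p}$ by projecting onto the range of $B$.

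**A process that switches on the large eigenvalues first.** Put $T=\|B\|$. For $u\in[0,T]$, let $P(u)$ project onto the eigenvectors of $B$ with eigenvalue greater than $T-u$. Then $P(u)$ increases with $u$, and $\int_0^TP(u)\,du=B$.

Let $\mathbf X,\mathbf X'$ be independent copies of $\int_0^uP\,d\mathbf b$, where $\mathbf b$ is a Brownian motion. Tilt their joint law by $f(\mathbf X(T),\mathbf X'(T))$. Under the tilted law:

- The endpoint has the law of $(\mathbf x,\mathbf x')$.
- Each process separately keeps its original law, because $f$ integrates to $1$ in each variable.
- By Girsanov's theorem, the pair acquires a bounded drift $\mathbf a(u)\in\mathbb R^{2p}$, and
$$I(\mathbf x;\mathbf x')=\frac12\int_0^T\mathbb E|\mathbf a(u)|^2\,du .\tag{3}$$

Explicitly, $\mathbf a=(P\oplus P)\nabla\log f_u$, where $f_u$ is the untilted conditional expectation of $f$ given the position at time $u$.

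**One coordinate.** Fix $i$, and let $a_i\in\mathbb R^2$ be the drift of $(X_i,X_i')$. Put
$$n(u)=P_{ii}(u),\qquad q(u)=\int_0^un,\qquad u_0=\inf\{u:q(u)>0\}.$$
For $u>u_0$, let $h_u$ be the density of $(X_i(u),X_i'(u))$ with respect to $\mathcal N(0,qI_2)$. Under the tilted law, define
$$H=\mathbb E\log h_u,\qquad J=\mathbb E|\nabla\log h_u|^2 .$$

The Lebesgue density $\varrho$ of this pair solves
$$\partial_u\varrho=\tfrac n2\nabla^2\varrho-\operatorname{div}\big(\varrho\,\mathbb E[a_i\mid X_i,X_i']\big),$$
where $\nabla^2$ is the Laplacian. The reference density solves the same equation without drift. Hence, for almost every $u>u_0$,
$$H'=\mathbb E\langle a_i,\nabla\log h_u\rangle-\tfrac n2J.\tag{4}$$

Both marginals of the pair are exactly $\mathcal N(0,q)$. Thus $h_u$ is a probability density in either variable when the other is fixed. Apply the Gaussian log-Sobolev inequality in each variable separately and add the two results:
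$$J\ge4H/q.\tag{5}$$
This is twice the usual bound.

**The weight.** Let
$$w(u)=\frac{q(u)^2}{2\int_0^uq}.$$
Since $q^2=2\int_0^uqn$ and $n$ is non-decreasing, we have $w\le n\le1$. Differentiating gives $w'=2w(n-w)/q$. By (4), Young's inequality and (5),
$$(wH)'\le\tfrac12\mathbb E|a_i|^2+w(n-w)\Big(\frac{2H}{q}-\frac J2\Big)\le\tfrac12\mathbb E|a_i|^2.\tag{6}$$

The pair vanishes up to time $u_0$ and has bounded drift, so $H(u)\to0$ as $u\downarrow u_0$. At the other end, $q(T)=B_{ii}$ and
$$2\int_0^Tq=2\int_0^\infty\big((B-\lambda)_+\big)_{ii}\,d\lambda=(B^2)_{ii}.$$
Integrate (6), sum over $i$, and use (3). This proves (1).

**Sufficiency of the norm condition.** Put $A=C\circ C$, and discard the indices with $c_i=0$. For $t\in(0,1)$, the vector
$$\mathbf d=\sum_{m\ge0}(t\operatorname{diag}(c)A)^m\mathbf 1$$
is finite and positive, and it satisfies $tc_i\le d_i/(A\mathbf d)_i$. The right side is the weight in (1) for $B_{ij}=\sqrt{d_id_j}\,C_{ij}$. Rescaling coordinates preserves mutual information, so letting $t\to1$ proves sufficiency.

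**Necessity.** Write $C_{ij}=\langle\mathbf e_i,\mathbf e_j\rangle$. Couple two standard Gaussian latent vectors, jointly Gaussian, with cross-covariance $\varepsilon\sum_jh_j\mathbf e_j\mathbf e_j^\top$. Their mutual information is $\frac{\varepsilon^2}2\mathbf h^\top A\mathbf h+o(\varepsilon^2)$. The $i$-th coordinates have mutual information $\frac{\varepsilon^2}{2}(A\mathbf h)_i^2+o(\varepsilon^2)$.

The inequality thus forces $A\operatorname{diag}(c)A\preceq A$, which is equivalent to the norm condition. ∎

## C Proof of Theorem 2

Lemma A.1(c), Cauchy–Schwarz and (1) show that every coupling of $\mathbf z,\mathbf z'\sim\gamma$ satisfies
$$\big(\mathbb E\langle\mathcal G(\mathbf z),\mathcal G(\mathbf z')\rangle\big)^2\le2\operatorname{Tr}B^2\cdot I(\mathbf z;\mathbf z')=2p\Delta_W\,I(\mathbf z;\mathbf z').\tag{7}$$

More noise can only hurt, so assume $\Delta=(1+\eta)\Delta_W$ with $\eta\le1$. Then $N=p/\Delta\to\infty$. Let $\mathbf z'$ be a sample from the posterior, and put $\mathbf v'=\mathcal G(\mathbf z')$ and $R=\langle\mathbf v,\mathbf v'\rangle/p$. Every unit estimator satisfies
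$$\mathbb E\langle\mathbf u,\mathbf v\rangle^2\le\mathbb E\big\|\mathbb E[\mathbf v\mathbf v^\top\mid Y]\big\|_F\le p\sqrt{\mathbb ER^2}.\tag{8}$$
It suffices to show that $\mathbb ER^2\to0$.

**The two replicas share little information.** On symmetric matrices with the Frobenius inner product, $Y/\sqrt{2\Delta}$ equals $S=\mathbf v\mathbf v^\top/\sqrt{2p\Delta}$ plus standard Gaussian noise. Let $\mathcal L_S$ be the likelihood ratio of a shift by $S$ against pure noise, and let $\mathcal L$ be its average over the prior.

The triple $(\mathbf z,\mathbf z',Y)$ has density $\mathcal L_S\mathcal L_{S'}/\mathcal L$ with respect to the product of $\gamma\otimes\gamma$ and the noise law. Compare it with the law of density
$$\mathcal L_{S+S'}=\mathcal L_S\mathcal L_{S'}e^{-\langle S,S'\rangle},$$
under which $\mathbf z$ and $\mathbf z'$ are independent. Data processing gives
$$I(\mathbf z;\mathbf z')\le\mathbb E\langle S,S'\rangle-\mathbb E\log\mathcal L\le\tfrac N2\,\mathbb ER^2.\tag{9}$$

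**Fixing the overlap.** Suppose that $\mathbb ER^2\ge c>0$ along a subsequence. Split $[-1,1]$ into $m$ intervals of length at most $\varepsilon$. Let $p_j$ be the probability that $R$ lies in the $j$-th interval. Let $\pi_j$ be the conditional law of $(\mathbf z,\mathbf z')$ on this event, and put
$$R_j=\mathbb E_{\pi_j}R,\qquad D_j=D_{\rm KL}(\pi_j\,\|\,\gamma\otimes\gamma).$$

We have $\sum_jp_jD_j\le I(\mathbf z;\mathbf z')+\log m$ and $\sum_jp_jR_j^2\ge\mathbb ER^2-\varepsilon^2$. For a small fixed $\varepsilon$ and large $p$, (9) therefore gives
$$\sum_jp_j\Big[(1+\tfrac\eta2)R_j^2-\frac{2D_j}N\Big]\ge\frac{\eta c}4 .$$
Each bracket is at most $2$. With $\delta=\eta c/(8m)$, some $j$ thus satisfies
$$p_j\ge\delta,\qquad \frac{2D_j}N\le(1+\tfrac\eta2)R_j^2-\delta.\tag{10}$$

**Restoring the marginals.** The marginals of $\pi_j$ have density at most $1/\delta$ with respect to $\gamma$. By Talagrand's transport inequality, each can be transported to $\gamma$ with mean squared displacement at most $2\log(1/\delta)$. Apply these two transports separately to $\mathbf z$ and $\mathbf z'$.

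The result is a coupling of $\gamma$ with itself. Its mutual information is at most $D_j$, by data processing. Its mean overlap is $R_j+o(1)$, by Lemma A.2(b). Now (7) and (10) give
$$R_j^2-o(1)\le\frac{2D_j}{N(1+\eta)}\le R_j^2-\frac\delta2,$$
a contradiction. ∎

## D Proof of Theorem 3

### D.1 The denoising bound

We combine first- and second-order Stein kernels [13] with an expansion in the noise variables. Such expansions are used for low-degree lower bounds in [14].

Let $T_sf(\mathbf z)=\mathbb Ef(s\mathbf z+\sqrt{1-s^2}\,\mathbf z')$, with $\mathbf z'\sim\gamma$. Recall the identity
$$\operatorname{Cov}(f,h)=\mathbb E\Big\langle\int_0^1T_s\nabla f\,ds,\ \nabla h\Big\rangle.\tag{11}$$

Fix $i$ and $r>0$. Let $m_i(\mathbf y)=\mathbb E[v_i\mid\mathbf y]$ for $\mathbf y=\sqrt r\,\mathbf v+\mathbf g$. Put
$$Q_i=\mathbb Em_i^2,\qquad \Psi(\mathbf v)=\mathbb E_{\mathbf g}\,m_i(\sqrt r\,\mathbf v+\mathbf g).$$
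Then $Q_i=\mathbb E\,v_i\Psi(\mathbf v)$. Bessel's inequality for Hermite polynomials in $\mathbf g$ gives
$$Q_i\ge\mathbb E\Psi^2+\mathcal E,\qquad \mathcal E=\frac1r\sum_j\mathbb E(\partial_j\Psi)^2+\frac1{2r^2}\sum_{j,l}\mathbb E(\partial_j\partial_l\Psi)^2.\tag{12}$$

**First kernel.** By (11), $\mathbb E\,v_i\Psi=\sum_j\mathbb E\,\tau_{ij}\partial_j\Psi$, where
$$\tau_{ij}=C_{ij}\,\psi_i(x_i)\,\varphi_j'(x_j),\qquad\psi_i=\int_0^1T_s\varphi_i'\,ds .$$
The same identity gives $\mathbb E\tau_{ij}=\Sigma_{ij}$.

We have $|\psi_i|\le L\mu_i$. Since $T_s$ contracts odd functions by a factor $s$ in $L^2$, we also have $\|\psi_i'\|_2\le M\mu_i/3$. Moreover
$$\nabla\tau_{ij}=C_{ij}\big(\psi_i'\varphi_j'\,\mathbf e_i+\psi_i\varphi_j''\,\mathbf e_j\big).$$

Put $b_{ij}=\mu_i^2\mu_j^2C_{ij}^2$. The function $\tau_{ij}$ is even, so the Poincaré inequality holds for it with constant $1/2$. Using $L\ge1$ and $L^2M\le3/4$,
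$$\operatorname{Var}\tau_{ij}\le\tfrac89L^2M^2b_{ij}\le\tfrac12b_{ij}.\tag{13}$$

**Second kernel.** Applying (11) again,
$$\mathbb E(\tau_{ij}-\Sigma_{ij})\partial_j\Psi=\sum_l\mathbb E\,\zeta_{ijl}\,\partial_l\partial_j\Psi,\qquad \zeta_{ijl}=\varphi_l'(x_l)\Big\langle\mathbf e_l,\int_0^1T_s\nabla\tau_{ij}\,ds\Big\rangle.$$
The coefficients of $\nabla\tau_{ij}$ are odd, so
$$\|\zeta_{ijl}\|_2\le L^2M\sqrt{b_{ij}}\,\mu_l\big(\tfrac16|C_{il}|+\tfrac12|C_{jl}|\big).$$
Put $t_i=r\sum_l\mu_l^2C_{il}^2$ and $t_{ij}=(t_i+3t_j)/4$. By convexity of the square,
$$2r\sum_l\|\zeta_{ijl}\|_2^2\le\tfrac89L^4M^2b_{ij}t_{ij}\le\tfrac12b_{ij}t_{ij}.\tag{14}$$

**Combining the kernels.** Keep a fraction $t_{ij}/(1+t_{ij})$ of $\tau_{ij}-\Sigma_{ij}$ at first order, and move the rest to second order. Cauchy–Schwarz, (13) and (14) then give
$$Q_i^2\le(U_i+E_i)\,\mathcal E,\qquad U_i=r(\Sigma^2)_{ii},\qquad E_i=\frac r2\sum_jb_{ij}\frac{t_{ij}}{1+t_{ij}}.$$
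Also $Q_i^2\le\rho_i\,\mathbb E\Psi^2$. Inserting both bounds in (12),
$$Q_i\le\frac{\rho_i(U_i+E_i)}{\rho_i+U_i+E_i}\le U_i+E_i-\frac{U_i^2}{\rho_i+U_i}.\tag{15}$$

Lemma A.1 gives $U_i\ge\mu_i^2t_i$ and $\rho_i\le2\mu_i^2$. The subtracted term in (15) is therefore at least $\mu_i^2t_i^2/(2+t_i)$.

The function $\chi(t)=t/(1+t)$ is subadditive and concave. Since $b_{ij}$ is symmetric and $r\sum_jb_{ij}=\mu_i^2t_i$,
$$\sum_iE_i\le\frac12\sum_i\mu_i^2t_i\big[\chi(t_i/4)+\chi(3t_i/4)\big]\le\sum_i\frac{\mu_i^2t_i^2}{2+t_i}.$$
Summing (15) over $i$ proves (2).

### D.2 From denoising to the matrix model

We use the fixed-overlap interpolation of El Alaoui and Krzakala [15], as [2] does. Take $\Delta=\Delta_\Sigma$ and $N=p/\Delta\to\infty$. Write $\mathbf v^\star$ for the true spike, $P_v$ for the prior, and $R(\mathbf v,\mathbf v')=\langle\mathbf v,\mathbf v'\rangle/p$. The likelihood ratio against pure noise is
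$$\mathcal L=\int\exp\Big(\tfrac N2R(\mathbf v,\mathbf v^\star)^2+\mathcal H(\mathbf v)-\tfrac12\operatorname{Var}\mathcal H(\mathbf v)\Big)dP_v(\mathbf v),$$
where $\mathcal H$ is a centred Gaussian field with covariance $NR^2/2$.

For $q$ in an $\varepsilon$-grid of $[0,1]$, let $\mathcal L_q$ be the same integral restricted to $|R(\mathbf v,\mathbf v^\star)-q|\le\varepsilon$. The prior is symmetric, so $\mathcal L\le2\sum_q\mathcal L_q$. On the restricted set,
$$\tfrac12R^2\le qR-\tfrac12q^2+\tfrac12\varepsilon^2 .$$

Insert this bound. Then interpolate between $\mathcal H$ and the field $\sqrt{q/\Delta}\,\langle\mathbf g,\mathbf v\rangle$, whose covariance is $NqR$, subtracting half the variance throughout. By Gaussian integration by parts, the derivative of the expected logarithm in the direction of $\mathcal H$ is
$$\tfrac N4\Big(q^2-\mathbb E\big\langle(R_{12}-q)^2\big\rangle\Big)\le\tfrac N4q^2,$$
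where $R_{12}$ is the overlap of two Gibbs samples. Dropping the restriction at the other endpoint gives
$$\mathbb E[\log\mathcal L_q\mid\mathbf v^\star]\le f_{q/\Delta}(\mathbf v^\star)-\tfrac N4q^2+\tfrac N2\varepsilon^2,$$
where
$$f_r(\mathbf v^\star)=\mathbb E_{\mathbf g}\log\int e^{r\langle\mathbf v,\mathbf v^\star\rangle+\sqrt r\langle\mathbf g,\mathbf v\rangle-r|\mathbf v|^2/2}\,dP_v(\mathbf v).$$

By the I-MMSE relation [16], $\partial_r\mathbb Ef_r$ is half the left side of (2). Hence $\mathbb Ef_{q/\Delta}\le Nq^2/4$.

The function $\Delta f_{q/\Delta}$ is $\sqrt p$-Lipschitz, so $f_{q/\Delta}$ has $L^1$ fluctuations $o(N)$ by Lemma A.2(a). Given $\mathbf v^\star$, the variance of $\log\mathcal L_q$ is at most $N/2$ by the Poincaré inequality. Restricted sets of prior measure zero are omitted. Since the grid is finite,
$$\mathbb E\log\mathcal L\le\tfrac N2\varepsilon^2+o(N).$$
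As $\varepsilon$ is arbitrary, $\mathbb E\log\mathcal L=o(N)$.

Finally, the derivative of $\mathbb E\log\mathcal L$ in $N$ is $\mathbb ER^2/4$, with $R$ as in Appendix C, and it is non-decreasing in $N$. So $\mathbb ER^2\to0$ at $N/(1+\eta)$, and (8) finishes the proof. ∎

## E Proof of Proposition 4

Let $k=\lceil p^\varepsilon\rceil$, and take the latent vector $(z_0,\mathbf z)\in\mathbb R^{1+k}$. Draw $\mathbf w_1,\dots,\mathbf w_p$ as in continuous LWE, and set
$$v_i=\operatorname{sgn}\sum_{|j|\le2k^3}(-1)^j\operatorname{sgn}\big(k\langle\mathbf w_i,\mathbf z\rangle-jz_0\big).$$
The direction $\mathbf s=\mathbf z/|\mathbf z|$ is independent of $\nu=k|\mathbf z|/(2|z_0|)$. With probability tending to one, $\nu\in[2\sqrt k,k^2]$ and
$$v_i=(-1)^{\lfloor2\nu\langle\mathbf w_i,\mathbf s\rangle\rfloor}\quad\text{for all }i.$$
Thus $v_i$ is a function of $\nu\langle\mathbf w_i,\mathbf s\rangle\bmod1$. That variable has bounded density, so noise with $\sigma=p^{-2}$ changes no $v_i$, with probability tending to one.

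Suppose a circuit achieves weak recovery at $\Delta=2$. Then it does so conditionally on some value of $\nu\in[2\sqrt k,k^2]$. Given continuous LWE samples with this $\nu$, compute $\mathbf v$, generate $Y$, run the circuit, and accept with probability $\langle\mathbf u,\mathbf v\rangle^2/p$.

Genuine samples are accepted with probability bounded away from zero. For uniform samples, $\mathbf v$ consists of independent signs that are independent of the weights. Theorem 2 with $W=I$ then shows that the acceptance probability vanishes. This contradicts the assumption.

For the statistical claim, the first layer cuts $\mathbb R^{k+1}$ into $e^{O(k\log k)}$ regions, and $\mathbf v$ is constant on each. Let $\hat{\mathbf v}$ maximize $\hat{\mathbf v}^\top Y\hat{\mathbf v}$ over these values. A Gaussian union bound gives, with probability tending to one,
$$\frac{\langle\hat{\mathbf v},\mathbf v\rangle^2}{p^2}\ge1-O\Big(\sqrt{\Delta k\log k/p}\Big).$$
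The right side tends to one at $\Delta=p^{1-2\varepsilon}$. ∎

## F Proof of Theorem 5

### F.1 Scalar formulas

Let $n_t$ be the $\mathcal N(0,t)$ density and $\Phi$ the standard normal distribution function. Put $V=1-s$, $t=s/V$ and $a=\omega/\sqrt V\sim\mathcal N(0,t)$. Define
$$h(a)=\tfrac12\log\frac{\Phi(a)}{\Phi(-a)},\qquad w=\operatorname{sech}^2h=4\Phi(a)\Phi(-a),\qquad J=h'^2w=\frac{4n_1^2}{w}.$$

Let $\ell=\sqrt r\,y$. The posterior mean of $v$ is $\tanh(h+\ell)$, and that of $(x-\omega)/\sqrt V$ is $h'\,(\tanh(h+\ell)-\tanh h)$. Given $a$, the variable $\ell$ has density
$$e^{-r/2}n_r(\ell)\,\frac{\cosh(h+\ell)}{\cosh h}.$$

In a Gaussian channel, the derivative of a mean squared error in the signal-to-noise ratio is minus the mean squared posterior covariance. Writing subscripts for partial derivatives, this gives
$$F_r=\mathbb E\operatorname{sech}^4(h+\ell),\qquad F_s=G_r=V^{-1}\,\mathbb E\,h'^2\operatorname{sech}^4(h+\ell).$$
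Also $G(0,s)=0$ and $F(0,s)=\kappa(s)$, where $\kappa(s)=\frac2\pi\arcsin s$.

The function $G$ is the mean Fisher information of $y$ about $\omega$. By convexity of Fisher information, it is non-decreasing in $s$. Hence $\mathcal T$ preserves the coordinatewise order.

We use the classical formula
$$w(a)=\frac4\pi\int_0^1\frac{e^{-a^2(1+u^2)/2}}{1+u^2}\,du .$$
It shows that $we^{a^2/2}$ decreases in $|a|$. It also shows that $\log w$ is convex in $a^2$, with slope $-2/\pi$ at zero, so $we^{2a^2/\pi}$ increases in $|a|$. Since $1-2/\pi>1/3$,
$$w^{3/2}/n_1\quad\text{and}\quad Je^{a^2/3}\quad\text{are non-increasing in }|a|.\tag{16}$$

### F.2 Monotonicity along rays

**Lemma F.1.** Use the coordinates $P=(r,\kappa)$, and put $\hat G=G(1-s)/s$. If $P$ has positive coordinates and $0<c<1$, then
$$F(cP)>cF(P),\qquad \hat G(cP)>\hat G(P).$$

*Proof.* Change variables from $a$ to $h$. Both $F_r$ and $VF_s$ then take the form
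$$e^{-r/2}\int n_r(\ell)\,(f*\operatorname{sech}^3)(\ell)\,d\ell,$$
with $f=n_t(a)w^{3/2}/(2n_1)$ and $f=n_t(a)\sqrt J$ respectively. By (16), each $f$ is symmetric and unimodal in $h$. So is its convolution with $\operatorname{sech}^3$.

Therefore $F_r$ and $F_s=G_r$ strictly decrease in $r$. It follows that
$$rF_r<F-\kappa,\qquad F_s<\kappa',\qquad rG_r<G.\tag{17}$$

The derivative along rays is $\mathcal D=r\partial_r+(\kappa/\kappa')\partial_s$. By (17), $\mathcal DF<F$. This proves the first claim.

For the second claim, condition on $|\ell|$, which is independent of $(v,a)$. The channel from $v$ to $\operatorname{sgn}\ell$ is then binary symmetric with correlation $\vartheta=\tanh|\ell|$. Thus
$$VG=\mathbb E\Big[J(a)\,\frac{\vartheta^2(1-\tanh^2h)}{1-\vartheta^2\tanh^2h}\Big].$$
The fraction is non-increasing in $|a|$. By (16), the integrand is $e^{-a^2/3}$ times a function non-increasing in $|a|$. Absorbing this exponential in $n_t$ shows that $VG\sqrt{1+2t/3}$ is non-increasing in $t$. Equivalently,
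$$G\sqrt{(1-s)(1-s/3)}\quad\text{is non-increasing in }s.\tag{18}$$
In particular $G_s/G\le\frac1{2V}+\frac14$.

On the other hand, the arithmetic–geometric mean inequality gives
$$\frac{\kappa'}\kappa\le\frac1{s\sqrt{1-s^2}}\le\frac1{2s}\Big(\frac1{1-s}+\frac1{1+s}\Big)\le\frac1s+\frac1{2V}-\frac14 .$$
Adding these two bounds and using (17),
$$\mathcal D\log\hat G<\frac\kappa{\kappa'}\Big(\frac{\kappa'}\kappa+\frac{G_s}G-\frac1s-\frac1V\Big)\le0.\qquad∎$$

### F.3 Fixed points

We follow Krasnosel'skii's argument for monotone sublinear maps. Both choices of $g$ are strictly increasing and concave, with $g(0)=0$.

**Uniqueness.** A non-zero fixed point $P$ has positive coordinates and satisfies $r=g(F)$ and $\alpha\hat G=1$. By Lemma F.1, $\mathcal T(cP)>cP$ in both coordinates for every $c\in(0,1)$.

Suppose $P'$ is another non-zero fixed point. After exchanging the two if necessary, there is $c<1$ such that $P'\ge cP$, with equality in one coordinate. But then $P'=\mathcal T(P')\ge\mathcal T(cP)>cP$, a contradiction.

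**Existence.** As $c\to0$,
$$F(cP)/c\to r+\kappa,\qquad\hat G(cP)\to\frac{4r}{\pi^2\kappa}.$$
By Lemma F.1, a non-zero fixed point therefore satisfies
$$g'(0)(r+\kappa)>r,\qquad 4\alpha r>\pi^2\kappa .$$
These inequalities have a positive solution exactly when $g'(0)(1+4\alpha/\pi^2)>1$.

Conversely, if $P$ solves them, then $\mathcal T(cP)>cP$ for small $c$. By (18), $G=O(V^{-1/2})$ uniformly in $r$. Hence $\mathcal T(\bar P)\le\bar P$ whenever $\bar r\ge g(1)$ and $\bar s$ is close enough to $1$. The increasing iteration from $cP$ thus converges to a non-zero fixed point. This proves (i).

**Convergence.** Any positive starting point lies below such a $\bar P$. If a non-zero fixed point exists, the starting point also lies above a small multiple of it. The iterations from these bounds are monotone and converge to the largest fixed point. This proves (ii).

**The potential.** We have
$$2\nabla\mathcal P=\Big(F-\Delta r,\ G-\frac{s}{\alpha V}\Big).$$
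Since $F\le1$, $\mathcal P\to-\infty$ as $r\to\infty$ or $s\to1$. Since $F,G\ge0$, every maximizer is a fixed point, including any on the boundary. Near the origin,
$$\mathcal P=\frac{1-\Delta}4r^2+\frac{rs}\pi-\frac{s^2}{4\alpha}+o(r^2+s^2).$$
Taking $s=2\alpha r/\pi$ shows that the origin is not a maximizer when $\Delta<1+4\alpha/\pi^2$. This proves (iii). ∎

## G Proof of Theorem 6

We use one result from random matrix theory [17, Corollary 2.3 and eq. (1.6)]. Let $Z$ be an $n\times n$ GOE matrix with off-diagonal variance $1/n$. Uniformly over deterministic symmetric $A$, with probability tending to one,
$$\lambda_{\max}(A+Z)=\inf_{Q\succ0}\lambda_{\max}\Big(A+Q^{-1}+\frac{\operatorname{Tr}Q}{n}I+\frac Qn\Big)+o(1).\tag{19}$$

**Normalization.** Since $\operatorname{Tr}\Sigma\le p$, the discarded eigenvalues contribute at most $\eta p\Delta_\Sigma/2$ to $\operatorname{Tr}\Sigma^2$. Hence
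$$1<\frac{1-\eta/2}{1-\eta}\le\theta\le\frac1{1-\eta}.$$
By (S), all retained eigenvalues are of order $\Delta$. Their number $n$ is therefore of order $p/\Delta$, which tends to infinity.

On the range of $\Pi$,
$$\sqrt{\frac p{n\Delta}}\,\Gamma=\mathbf b\mathbf b^\top+Z-H,\qquad\mathbf b=\frac{\Pi\mathbf v}{(np\Delta)^{1/4}},\qquad H=\theta^{3/4}\sqrt{\frac{p\Delta}n}\,\Sigma_0^{-1}.$$
The spectrum of $H$ lies in a fixed compact subset of $(0,\infty)$. Direct computation and Lemma A.2(a) give
$$\frac1n\operatorname{Tr}H^{-2}=\theta^{-1/2},\qquad\mathbf b^\top H^{-1}\mathbf b=\theta^{1/4}+o_{\mathbb P}(1).$$

**Without the spike.** The function $f(t)=t+\frac1n\operatorname{Tr}(t+H)^{-1}$ is convex and has bounded second derivative near $0$. Also $f'(0)=1-\theta^{-1/2}$ is bounded away from zero. Taking $Q=(t+H)^{-1}$ in (19), with a small fixed $t<0$, gives
$$\lambda_{\max}(Z-H)\le f(0)-c$$
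for a constant $c>0$, with probability tending to one.

**With the spike.** Condition on $\mathbf b$, and put $A=\mathbf b\mathbf b^\top-H$. With probability tending to one, $\mathbf b^\top H^{-1}\mathbf b>1$, and so $\lambda_{\max}(A)>0$.

For any $Q\succ0$, let $t=\lambda_{\max}(A+Q^{-1})>\lambda_{\max}(A)$. Then
$$Q\succeq(t-A)^{-1}\succeq(t+H)^{-1}.$$
The expression inside the infimum in (19) is thus at least $f(t)\ge f(0)$.

The leading unit eigenvector $\mathbf u$ of $\Gamma$ therefore satisfies
$$\langle\mathbf u,\mathbf b\rangle^2\ge\lambda_{\max}(A+Z)-\lambda_{\max}(Z-H)\ge c-o_{\mathbb P}(1).$$
Since $\sqrt{np\Delta}$ is of order $p$, this is weak recovery. ∎
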